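# Clustering Mixtures of Markov Chains and MDPs Below the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kausik, Tan and Tewari showed how to cluster unlabeled trajectories from a mixture of finite Markov chains or MDPs when every trajectory is longer than the mixing time. We show that the mixing time can instead be paid for with the number of trajectories, on arbitrary state spaces. The method (1) fits a next-step predictor, (2) extends each trajectory by simulation until it has mixed, and (3) compares the extensions. From $N$ stationary trajectories of length $T$ and a model class $\mathcal M$, it mislabels an expected fraction
$$O\Big(\frac{t_{mix}+T}{T-L}\Big(\eta_L+\frac{\log|\mathcal M|}{N}\Big)\Big),$$
where $\eta_L$ is the error of an oracle that knows the models and sees $L<T$ steps. This rate is minimax optimal below the mixing time. On finite state spaces we attain it, up to any additive $\epsilon$, in polynomial time for every fixed number of components. Given polynomially many trajectories, we then recover every label whenever the oracle can do so from one step fewer. That extra step is necessary. Finally, we prove that methods which only fit one chain at a time, such as EM, can need exponentially many fits.

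## 1 Introduction

Suppose that each of $N$ short trajectories was generated by one of $K$ unknown Markov chains or MDPs, and we want to sort the trajectories by their source. Kausik, Tan and Tewari (2023) gave an end-to-end guarantee for this problem on finite state spaces. Their trajectories must have length about $K^{3/2}t_{mix}$, times inverse powers of two separation parameters. They describe the extension to large and continuous state spaces as open.

In a large system, the mixing time can be far longer than the time needed to recognize a label. Lazy walks with different drifts on an $S$-cycle take order $S^2$ steps to mix, but someone who knows the models can label $N$ trajectories from $O(\log N)$ steps each. A learner has an additional difficulty. Each short trajectory stays in one small region, so the labels used in different regions have to be matched with one another.

Three lines of work bear on this. The first clusters trajectories by their empirical statistics. Lee, Jedra, Proutière and Yun (2026) prove an instance-dependent lower bound and nearly attain its error rate. Their algorithm needs a length proportional to the inverse pseudo-spectral gap, with further factors that grow with $S$, and they leave open the gaps in both length and error.

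The second line works with short trajectories under algebraic conditions. Gupta, Kumar and Vassilvitskii (2016) reconstruct a mixture from the law of three consecutive states under rank assumptions. The closest precursor of our method is due to Kwon, Efroni, Caramanis and Mannor (2021). They recover a tabular latent MDP by clustering learned one-step predictions and linking them across states. They require separation at every state-action pair, as well as rank and connectivity conditions.

The third line avoids mixing by changing the goal. Chen, Daskalakis, Golowich and Rakhlin (2024) and Kwon, Mannor, Caramanis and Efroni (2024) learn near-optimal policies in latent MDPs. A good policy does not require labels that are consistent across the state space.

This leaves the following question.

*Can trajectories be clustered as soon as they are long enough for someone who knows the models to label them, however slowly the chains mix and however large the state space is?*

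### 1.1 Summary of Contributions

We answer this question when the starting distributions cover the states that the chains visit.

**Theorem (Informal).** *Suppose the labels can be read from $L$ steps with error $\eta_L$ when the models are known. If $T\ll t_{mix}$, the minimax clustering error from $N$ stationary trajectories of length $T>L$ is of order*
$$\min\Big\{1,\ \frac{t_{mix}}{T-L}\Big(\eta_L+\frac{\log|\mathcal M|}{N}\Big)\Big\}.$$

Further results and consequences are as follows.

- The upper bound holds with general function approximation. It uses one log-loss regression and a number of binary classification problems. When $\eta_L$ decays exponentially, a length logarithmic in $t_{mix}$ suffices (Theorem 1).
- On finite state spaces there is an implementation that takes polynomial time for fixed $K$. It achieves exact recovery at the oracle's length plus one, with no rank condition and no further separation condition (Theorem 2).
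- Neither the rate nor the extra step can be improved (Theorem 3).
- The regression cannot be replaced by weighted maximum likelihood over single chains, which is the M-step of EM (Theorem 4).

## 2 Background and Problem Setup

There are $K$ Markov kernels $P_1,\dots,P_K$ on a standard Borel space $\mathcal X$. All kernels have densities with respect to a fixed reference measure. A trajectory $X_{1:T}$ is generated by drawing a label $k$ with probability $f_k>0$, drawing $X_1\sim p_k$, and following $P_k$. We observe $N$ independent trajectories without their labels $k_1,\dots,k_N$.

For MDPs, $\mathcal X$ is the set of state-action pairs, and $P_k$ combines the dynamics of label $k$ with its behavior policy. The policies are unknown and may depend on the label.

**Assumption 1 (Mixing).** Each $P_k$ has a stationary law $d_k$, and $\mathrm{TV}(P_k^{t_{mix}}(\cdot\mid x),d_k)\le 1/4$ for all $x$.

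It is standard that the distance after $jt_{mix}$ steps is then at most $2^{-j}$. The algorithm is given $t_{mix}$, which may be any upper bound on the mixing time. We assume no relation between $T$ and $t_{mix}$.

**Assumption 2 (Coverage).** There is a $C\ge1$ with $p_kP_k^t\le Cp_k$ as measures, for all $k$ and all $t\ge0$.

This is a concentrability condition of the kind used in offline reinforcement learning. Stationary starts have $C=1$, and a uniform start on $S$ states has $C\le S$. Letting $t\to\infty$ gives $d_k\le Cp_k$. For long trajectories the assumption is essentially free: discarding the first $t_{mix}\lceil\log_2(N/\delta)\rceil$ steps leaves a dataset within total variation $\delta$ of a stationary one.

The **oracle error** at length $L$ is the Bayes error
$$\eta_L=\min_g\ \Pr\big(g(X_{1:L})\ne k\big).$$
The **clustering error** $\mathrm{err}$ of a partition is the fraction of trajectories that are mislabeled under the best one-to-one matching of clusters to labels. Members of unmatched clusters count as errors.

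**Remark 1. Where is the separation assumption?** Separation enters only through $\eta_L$. Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Suppose, for example, that $H^2(P_k(\cdot\mid x),P_l(\cdot\mid x))\ge\Delta^2$ for all $x$ and $k\neq l$. Each step then multiplies the Hellinger affinity of two path laws by at most $1-\Delta^2/2$, so
$$\eta_L\le\sum_{k<l}\sqrt{f_kf_l}\,(1-\Delta^2/2)^{L-1}\le Ke^{-(L-1)\Delta^2/2}.$$
Our results also cover chains that agree at most states.

## 3 Algorithm

### 3.1 Setup and Notation

Fix $1\le L<T$ and put $B=T-L$. A *window* is a sequence of $L$ consecutive states. We split each trajectory into its first window $W=X_{1:L}$ and its continuation $Y=X_{L+1:T}$. Let $P_k^{(B)}(\cdot\mid w)$ be the law of the $B$ states that follow a window $w$ under label $k$. Let $\Pi_k$ be the law of a window of chain $k$ started from $d_k$.

A *predictor* $p$ assigns to each window $w$ a law $p(\cdot\mid w)$ on $\mathcal X^B$. We measure it against the law that knows the label:
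$$\varepsilon(p)=\mathbb E\,H^2\big(P_k^{(B)}(\cdot\mid W),\,p(\cdot\mid W)\big),$$
where $(k,W)$ comes from a fresh trajectory. The Bayes predictor $p^\star$ is the true conditional law of $Y$ given $W$.

For function approximation, we are given a finite class $\mathcal M$ of candidate mixtures that contains the true one. Put $m=\max\{1,\log|\mathcal M|\}$. Each candidate has a Bayes predictor and a Bayes classifier of windows. Let $\mathcal F$ be the set of these predictors, and let $\mathcal E$ be the set of decision regions of these classifiers. Thus $|\mathcal F|\le e^m$ and $|\mathcal E|\le Ke^m$.

### 3.2 Overview

If a window nearly determines its label, a good predictor continues it almost as the correct chain would. The newest window then determines the label again. The simulated path can therefore keep its label for much longer than any observed trajectory, although the predictor never names a label. After $O(t_{mix})$ steps the path has forgotten where it began. Simulations from distant regions can then be compared directly.

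### 3.3 Prediction, Rollout and Clustering

Let $J=\lceil(7t_{mix}+L)/B\rceil$. A *rollout* of $p$ from a window $w$ repeats the following $J$ times: apply $p$ to the last $L$ states, and append the $B$ states drawn. Write $\nu^p_w$ for the law of the last $L$ states at the end.

**Algorithm 1 (Clustering by rollout).**

1. Choose $\hat p\in\arg\max_{p\in\mathcal F}\sum_n\log p(Y_n\mid W_n)$.
2. For each $n$, make $R=\lceil128\log(2N|\mathcal E|)\rceil$ independent rollouts of $\hat p$ from $W_n$. Let $\hat\nu_n$ be the empirical law of their final windows.
3. Set $\mathrm{dist}(n,n')=\max_{E\in\mathcal E}|\hat\nu_n(E)-\hat\nu_{n'}(E)|$.
4. Order the trajectories uniformly at random. Assign each $n$ to the first $n'$ in this order with $\mathrm{dist}(n,n')\le1/5$, possibly $n$ itself. Trajectories assigned to the same $n'$ form a cluster.

Step 1 is log-loss regression. Step 3 is empirical risk minimization for telling two synthetic samples apart. Both are supervised problems whose targets are available to the learner.

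### 3.4 Subspace Estimation on Finite State Spaces

Now let $|\mathcal X|=S\ge2$, with no model class given. We replace both optimization problems by explicit computations.

A *cylinder of order $r$* is an event that fixes the states at no more than $r$ times. The sure event is included. For a signed measure $\nu$ on the coordinates $t+1,\dots,T$, let $\Phi_t\nu$ list the masses of all cylinders of order $2K+1$. This vector has at most $D=(2TS)^{2K+1}$ entries.

There is a linear map $\mathrm{ext}_x$ with
$$\Phi_{t-1}(\delta_x\otimes\nu)=\mathrm{ext}_x\Phi_t\nu.$$
It gives a cylinder the value $0$ if the cylinder fixes $X_t$ to a state other than $x$. Otherwise it copies the entry of the cylinder with time $t$ left free. In particular, it does not increase the sup norm.

For $1\le t<T$, let $M_{t,x}$ be the matrix with entries
$$\Pr(X_{1:t-1}\in A',\ X_t=x,\ X_{t+1:T}\in A).$$
Its rows $A$ and columns $A'$ range over cylinders of order $2K+1$.

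**Algorithm 2 (Predictor for finite state spaces; parameter $\sigma\in(0,1)$).**

1. Estimate each $M_{t,x}$ by empirical frequencies. Let $\hat V_{t,x}$ be the span of those of its top $K$ left singular vectors whose singular values exceed $\sigma$.
2. Build a layered graph with all edges between consecutive layers. Each node $u$ carries a vector $b_u$ and, except at the root, a state $x_u$.
   - Layer $0$ is a root whose vector lists the empirical cylinder frequencies of $X_{1:T}$.
   - For $1\le t<T$, layer $t$ has a node for each state $x$ and each point of a $\sigma$-net of the Euclidean ball of radius $\sqrt D$ in $\hat V_{t,x}$.
   - Layer $T$ has one node for each state, with $b_u=1$.
3. By linear programming, find a nonnegative unit flow $\omega$ from the root to layer $T$ that minimizes
$$\mathrm{cost}(\omega)=\sum_u\Big\|\sum_v\omega(u,v)\,(b_u-\mathrm{ext}_{x_v}b_v)\Big\|_\infty .$$
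4. Walk from the root, choosing each edge in proportion to its flow. Let $\hat P$ be the law of the states along the walk. Return $\hat p(y\mid w)=\hat P(w,y)/\hat P(w)$, or the uniform law if $\hat P(w)=0$.

Since $\hat P$ is an explicit hidden Markov model, we can sample from $\hat p$ and evaluate it and its marginals.

To replace Step 3 of Algorithm 1, let $\kappa(\cdot\mid w)$ be the law of the next $L$ states that $\hat p$ generates from $w$. If the rollouts of trajectory $n$ end in the windows $w_1,\dots,w_R$, put
$$q_n=\frac1R\sum_{i\le R}\kappa(\cdot\mid w_i).$$
We can sample from and evaluate $q_n$. We take $\mathrm{dist}(n,n')$ to be a Monte Carlo estimate of
$$\mathrm{TV}(q_n,q_{n'})=\mathbb E_{q_n}(1-q_{n'}/q_n)_+.$$

**Remark 2. Why is there no gap between the two segments?** The double estimator of Kausik et al. uses two segments separated by a mixing time. Here the segments are the past and the future of a single state. Given that state and the label they are exactly independent, so $M_{t,x}$ has rank at most $K$.

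### 3.5 Model Estimation and Classification

On a finite space, let $e_k(x,x')=f_kp_k(x)P_k(x'\mid x)$. Let $\alpha>0$ be a known lower bound on its nonzero values.

For each cluster, let $\hat e(x,x')$ be the number of its members that begin with $(x,x')$, divided by $N$. Set entries below $\alpha/2$ to zero, and discard clusters with no entries left. Label a trajectory by the cluster that maximizes
$$\hat e(x_1,x_2)\prod_{t=2}^{T-1}\frac{\hat e(x_t,x_{t+1})}{\sum_{x'}\hat e(x_t,x')},\qquad\text{with } 0/0=0. \tag{1}$$

## 4 Analysis

All implicit constants are universal. Running times count arithmetic operations, with singular value decomposition and linear programming treated as polynomial-time primitives.

**Theorem 1 (End-to-End Guarantee).** *Under Assumptions 1 and 2, for every $1\le L<T$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{err}]=O\Big(C\,\frac{t_{mix}+T}{T-L}\Big(\eta_L+\frac mN\Big)\Big).$$

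Under the separation in Remark 1, take $T=2L$. Error $\epsilon$ is then attained with
$$T=O\big(\Delta^{-2}\log(KCt_{mix}/\epsilon)\big),\qquad N=O\big(Cm(1+t_{mix}/T)/\epsilon\big).$$

**Theorem 2 (Finite State Spaces).** *Suppose $|\mathcal X|=S$, Assumptions 1 and 2 hold, and $K$ and $C$ are known. Let $\epsilon,\delta\in(0,1/2]$.*

*(a) If $N\ge(ST)^{O(K)}\mathrm{poly}(Ct_{mix}/\epsilon)$, the method of Section 3.4 runs in time $\mathrm{poly}(N)\,(STCt_{mix}/\epsilon)^{O(K^2)}$ and satisfies*
$$\mathbb E[\mathrm{err}]\le O\Big(C\,\frac{t_{mix}+T}{T-L}\,\eta_L\Big)+\epsilon.$$

*In parts (b) and (c), take $L=T-1$, and replace $\epsilon$ by $\alpha\epsilon\delta$ in the bounds on $N$ and on the running time.*

*(b) There is a universal $c>0$ with the following property. If*
$$\eta_{T-1}\le\frac{c\,\alpha\epsilon\delta}{CT(t_{mix}+T)},$$
*then with probability at least $1-\delta$ the classifier (1) has error at most $(1+\epsilon)\eta_T$ on a new trajectory, up to renaming the labels.*

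*(c) Take $\epsilon=1/2$. Suppose that the Bayes classifier, given only the first $T-1$ states of each trajectory, labels all $N$ trajectories correctly with probability at least $1-\delta$. Then (1) labels all of them correctly, up to renaming, with probability at least $1-7\delta$.*

In part (c), the only requirement that the trajectories be long is that the oracle succeeds.

### 4.1 Techniques and Proofs

The central step bounds the error of a long rollout by the error of the predictor on the short observed trajectories. The bound is linear in the number of steps and in the *squared* Hellinger error. This is what produces the sharp rate.

Several ideas come from elsewhere.

- Simulating the future from a predictor in order to learn about a latent variable is the predictive resampling of Fong, Holmes and Walker (2023). Building long dynamics from short runs is the principle behind Markov state models (Prinz et al., 2011).
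- Bounds of the form "local ambiguity divided by expansion" appear in the theory of co-training and self-training (Balcan, Blum and Yang, 2004; Wei, Shen, Chen and Ma, 2021).
- Lemma 1 is a variant of Hellinger subadditivity (Jayram, 2009), and the maximum likelihood bound is standard (Zhang, 2006).
- The random order in Step 4 follows Ailon, Charikar and Newman (2008).
- The past–future matrices are those of spectral learning (Hsu, Kakade and Zhang, 2012).
- Lemma 2 is in the spirit of the off-policy evaluation lemma of Kwon et al. (2024), which controls a latent MDP by its marginals at $O(K)$ times.

The appendices prove each statement in the form we use.

### 4.2 Prediction

**Proposition 1.** *The Bayes predictor satisfies $\mathbb E\|P_k^{(B)}(\cdot\mid W)-p^\star(\cdot\mid W)\|_1\le4\eta_L$. The predictor of Algorithm 1 satisfies $\mathbb E\,\varepsilon(\hat p)\le8\eta_L+4m/N$.*

### 4.3 Rollout

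Let $g^\star$ be the Bayes classifier of windows. Call a label $k$ *clear* if $\Pi_k(g^\star\ne k)\le1/10$.

**Proposition 2.** *For every fixed predictor $p$,*
$$\Pr\big(\mathrm{TV}(\nu^p_W,\Pi_k)>1/64\big)\le2^{16}CJ\,\varepsilon(p).$$
*The labels that are not clear have total weight at most $10C\eta_L$. For distinct clear labels $k,l$, the region $E=\{g^\star=k\}$ satisfies $\Pi_k(E)-\Pi_l(E)\ge4/5$.*

The predictor here is arbitrary. It need not be a mixture or have any internal representation of the labels.

### 4.4 Clustering

**Proposition 3.** *Suppose that the trajectories, and one center for each clear label, are points of a pseudometric space. Suppose that distinct centers are at least $4/5$ apart, and that $\mathrm{dist}$ approximates the pseudometric within $1/30$. Call a trajectory good if its label is clear and it lies within $1/12$ of that label's center. Call it bad otherwise. Then the expected number of errors made by Step 4 of Algorithm 1 is at most twice the number of bad trajectories.*

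### 4.5 Subspace Estimation

**Proposition 4.** *Let $P$ be the law of $X_{1:T}$ on a finite space, and let $\zeta\in(0,1)$. For a suitable $\sigma$, Algorithm 2 uses $(ST)^{O(K)}\zeta^{-4}\log(2/\delta)$ trajectories and returns $\hat P$ with $\|\hat P-P\|_1\le\zeta$, with probability at least $1-\delta$. Apart from counting frequencies, it takes time $(ST/\zeta)^{O(K^2)}$.*

## 5 Lower Bounds

Both terms of Theorem 1 are necessary, even for two stationary chains of equal weight.

**Theorem 3 (Optimality).** *There are universal constants $c,c_0>0$ for which the following hold.*

*(a) Let $1\le L<T$, $\tau\ge c_0T$, $m\ge1$, $\eta\in[0,1]$ and $N\ge2$. There is a class of at most $e^m$ stationary two-chain mixtures, all with $t_{mix}\le\tau$ and $\eta_L\le\eta$, on which every algorithm has worst-case error*
$$\mathbb E[\mathrm{err}]\ge c\min\Big\{1,\ \frac{\tau}{T-L}\Big(\eta+\frac mN\Big)\Big\}.$$

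*(b) For every $T\ge2$ there are two stationary mixtures with $\eta_T=0$ and with $S$, $t_{mix}$ and $1/\alpha$ all $O(T)$. For every $N\ge2$, every algorithm has $\mathbb E[\mathrm{err}]\ge c$ on one of them.*

Part (b) shows that $T-1$ cannot be replaced by $T$ in Theorem 2(c).

We next ask whether a simpler optimization problem would do. A *single-chain fit* takes any finite list of transitions with real weights. Among the kernels appearing in $\mathcal M$, it returns one that maximizes the weighted log-likelihood, with ties broken by a fixed order. The transitions need not come from the data. Hard and soft EM access the kernels only in this way, as do their variants with restarts, annealing or extra components.

**Theorem 4 (Single-Chain Fits Are Not Enough).** *Let $b$ be a sufficiently large integer, and let $N,T\ge2$. There is a random class of at most $2^b+1$ stationary two-chain mixtures, containing the true one, with $t_{mix}=1$ and $\eta_L\le e^{-L/8}$, for which the following holds. Every algorithm that accesses the class only through at most $2^{b/(4T)}/100$ single-chain fits has $\mathbb E[\mathrm{err}]\ge1/5$.*

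The theorem allows unlimited computation between fits and any number of trajectories. On the same instances, Algorithm 1 with $L=\lfloor T/2\rfloor$ has error $O(e^{-T/16}+b/N)$.

## 6 Discussion

Under coverage, the length of a trajectory only has to make its label recognizable, with error small compared with $(T-L)/t_{mix}$. The matching of labels across the state space can be learned from other trajectories.

The results have limits. Unlike Kausik et al., we assume coverage. Theorem 1 is efficient only relative to two supervised learning problems, which may be nonconvex. Theorem 2 needs no optimization oracle, but its exponents grow with $K$, and it uses many more trajectories than the methods designed for $T\gg t_{mix}$. We have not optimized constants or run experiments.

### 6.1 Future Work

**Structured classes.** For which continuous families can a predictor with $\varepsilon(p)\ll 1/t_{mix}$ be trained efficiently? By Proposition 2, an improper predictor is enough.

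**Fewer trajectories.** Can a polynomial-time tabular algorithm match the sample size of Theorem 1, which is linear in the mixing time?

## A Proof of Theorem 1

We use the following consequence of Jensen's inequality twice:
$$\mathbb E\,e^{U_p}\le1\ \text{ for all }p\in\mathcal F\quad\Longrightarrow\quad\mathbb E\max_{p\in\mathcal F}U_p\le m. \tag{2}$$

### A.1 Proof of the theorem

Assume Propositions 1–3 for now. For a fixed $p\in\mathcal F$, let $Z(p)$ count the trajectories whose label is not clear or for which $\mathrm{TV}(\nu^p_{W_n},\Pi_{k_n})>1/64$. By Proposition 2, $Z(p)$ is binomial with success probability
$$\beta(p)\le2^{16}CJ\varepsilon(p)+10C\eta_L.$$
Since $\mathbb E\,e^{Z(p)}\le e^{2N\beta(p)}$, (2) and Proposition 1 give
$$\mathbb E\,Z(\hat p)\le2N\,\mathbb E\beta(\hat p)+m=O\big(CJ(N\eta_L+m)\big).$$

Use the pseudometric $\max_{E\in\mathcal E}|\mu(E)-\nu(E)|$, with points $\hat\nu_n$ and centers $\Pi_k$. The centers of clear labels are at least $4/5$ apart by Proposition 2.

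Given the data, Hoeffding's inequality puts $\hat\nu_n$ within $1/16$ of $\nu^{\hat p}_{W_n}$, except with probability $2|\mathcal E|e^{-R/128}\le1/N$. As $1/16+1/64<1/12$, the expected number of bad trajectories is at most $\mathbb EZ(\hat p)+1$. Proposition 3 and the bound $J\le7(t_{mix}+T)/B$ finish the proof. ∎

### A.2 Proof of Proposition 1

Let $\pi_l=\Pr(k=l\mid W)$. Then $p^\star=\sum_l\pi_lP_l^{(B)}$, so $\|P_k^{(B)}-p^\star\|_1\le2(1-\pi_k)$. Moreover,
$$\mathbb E[1-\pi_k\mid W]=1-\sum_l\pi_l^2\le2\big(1-\max_l\pi_l\big).$$
The right side has mean $2\eta_L$, which proves the first claim.

Let $h(p)=\mathbb E\,H^2(p^\star(\cdot\mid W),p(\cdot\mid W))$. The variable $\sqrt{p(Y\mid W)/p^\star(Y\mid W)}$ has mean $1-h(p)/2$. Hence (2) applies to
$$U_p=\frac12\sum_n\log\frac{p(Y_n\mid W_n)}{p^\star(Y_n\mid W_n)}+\frac N2h(p).$$
The sum is nonnegative at $p=\hat p$, so $\mathbb E\,h(\hat p)\le2m/N$. Since $H$ is a metric and $H^2\le\|\cdot\|_1$, we have $\varepsilon(\hat p)\le8\eta_L+2h(\hat p)$. ∎

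### A.3 Proof of Proposition 2

**Lemma 1.** *Let $\mathbb P,\mathbb Q$ be laws of $(Y_1,\dots,Y_J)$, and let $\mathbb P_i,\mathbb Q_i$ be the conditional laws of $Y_i$ given its predecessors. Then*
$$\mathrm{TV}(\mathbb P,\mathbb Q)^2\le4\sum_i\mathbb E_{\mathbb P}H^2(\mathbb P_i,\mathbb Q_i).$$

*Proof.* Work under $\mathbb P$. Let $\rho_i$ be the square root of the density ratio $\mathbb Q_i/\mathbb P_i$ at $Y_i$. Put $Z_i=\rho_1\cdots\rho_i$, with $Z_0=1$, and $\psi(z)=(1-z)_+^2$.

Condition on the first $i-1$ variables, and write $z=Z_{i-1}$ and $h=H^2(\mathbb P_i,\mathbb Q_i)$. Then $\mathbb E(1-\rho_i)=h/2$ and $\mathbb E(1-\rho_i)^2\le h$. If $z\le1$, then
$$\mathbb E\psi(z\rho_i)\le\mathbb E\big[(1-z)+z(1-\rho_i)\big]^2\le(1-z)^2+z(1-z)h+z^2h\le\psi(z)+h.$$
If $z>1$, then $\mathbb E\psi(z\rho_i)\le\mathbb E\psi(\rho_i)\le h$.

Summing over $i$ gives $\mathbb E\psi(Z_J)\le\sum_i\mathbb EH^2(\mathbb P_i,\mathbb Q_i)$. Finally,
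$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E(1-Z_J^2)_+\le2\,\mathbb E(1-Z_J)_+\le2\sqrt{\mathbb E\psi(Z_J)}.\qquad∎$$

Given $(k,W)$, let $\mathbb P$ be the law of the next $J$ blocks under the true chain, and let $\mathbb Q$ be their law under the rollout. Given only $k$, the window that precedes block $i$ of the true chain starts from $p_kP_k^{(i-1)B}\le Cp_k$. Its law is therefore at most $C$ times the law of $W$ given $k$. Averaging Lemma 1 over $(k,W)$ gives
$$\mathbb E\,\mathrm{TV}(\mathbb P,\mathbb Q)^2\le4CJ\varepsilon(p). \tag{3}$$

By Markov's inequality, $\mathrm{TV}(\mathbb P,\mathbb Q)\le2^{-7}$ except with probability $2^{16}CJ\varepsilon(p)$. The final window starts at least $7t_{mix}$ steps after the end of $W$. Under $\mathbb P$, its law is thus within $2^{-7}$ of $\Pi_k$. This proves the first claim.

Since $d_k\le Cp_k$, we have $\sum_kf_k\Pi_k(g^\star\ne k)\le C\eta_L$. Markov's inequality gives the second claim. For the third, $\Pi_k(g^\star=k)\ge9/10$ and $\Pi_l(g^\star=k)\le1/10$. ∎

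### A.4 Proof of Proposition 3

Fix a label $k$ whose set $G_k$ of good trajectories is nonempty. Let $A_k$ be the set of all trajectories within $1/3$ of its center. The sets $A_k$ are disjoint because $2/3<4/5$. Hence $A_k$ consists of $G_k$ and some number $b_k$ of bad trajectories.

Two members of $G_k$ have $\mathrm{dist}\le1/6+1/30=1/5$. Any trajectory with $\mathrm{dist}\le1/5$ from a member of $G_k$ lies within $1/12+1/5+1/30<1/3$ of the center, and so belongs to $A_k$.

Suppose the first member of $A_k$ in the random order lies in $G_k$. Then all of $G_k$ is assigned to it, and we match its cluster to $k$. Different labels receive different clusters in this way.

This fails with probability $b_k/(|G_k|+b_k)$, so the expected number of members of $G_k$ that we lose is at most $b_k$. Sum over $k$, and add the bad trajectories themselves. ∎

## B Proof of Proposition 4

### B.1 Cylinders control a combination of Markov laws

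For a signed measure $\nu$, let $\|\nu\|_{(r)}$ be the largest absolute mass of a cylinder of order $r$. Put $\Lambda_K=(2TS^2)^K$.

**Lemma 2.** *Let $\nu$ be a real linear combination of $K$ Markov laws $Q_1,\dots,Q_K$ on $\mathcal X^n$, where $n\le T$. The laws may be time-inhomogeneous. Then $\|\nu\|_1\le\Lambda_K\|\nu\|_{(2K)}$.*

*Proof.* We use induction on $K$. The cases $K=0$ and $n=0$ are trivial.

Let $r_t(x\mid y)=Q_1(X_t=x\mid X_{t+1}=y)$, taken to be any law when $y$ has probability zero. Define a linear map $\mathcal R_t$ on measures as follows: discard the coordinates before $t$, and regenerate them backwards from $X_t$ with the kernels $r$. Then $\mathcal R_1\nu=\nu$ and $\|\mathcal R_n\nu\|_1\le S\|\nu\|_{(1)}$. Also,
$$\|\mathcal R_t\nu-\mathcal R_{t+1}\nu\|_1=\sum_{x,y}\|\nu^{t,x,y}\|_1,$$
where
$$\nu^{t,x,y}=\nu(X_t=x,\,X_{t+1}=y,\,X_{t+2:n}\in\cdot)-r_t(x\mid y)\,\nu(X_{t+1}=y,\,X_{t+2:n}\in\cdot).$$

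By the Markov property, $\nu^{t,x,y}$ is a combination of the laws $Q_k(X_{t+2:n}\in\cdot\mid X_{t+1}=y)$. The coefficient for $k=1$ vanishes by the choice of $r_t$. Moreover, $\|\nu^{t,x,y}\|_{(2K-2)}\le2\|\nu\|_{(2K)}$. Telescoping over $t$ and applying the induction hypothesis gives
$$\|\nu\|_1\le\big(S+2(T-1)S^2\Lambda_{K-1}\big)\|\nu\|_{(2K)}\le\Lambda_K\|\nu\|_{(2K)}.\qquad∎$$

### B.2 The estimated subspaces

Write $\Lambda=\Lambda_K$, and set
$$\sigma=\frac{\zeta}{12TS^2\Lambda^2D},\qquad\xi=3\sigma\Lambda DS.$$
With $O(D^2\sigma^{-4}\log(TSD/\delta))$ trajectories, every empirical frequency used by the algorithm is within $\sigma^2/D$ of its mean, with probability at least $1-\delta$. We work on this event. In particular, $\|\hat M_{t,x}-M_{t,x}\|_{op}\le\sigma^2$.

Let $V_{t,x}$ be the span of the laws of $X_{t+1:T}$ under the $K$ chains started from $X_t=x$. The columns of $M_{t,x}$ lie in $\Phi_tV_{t,x}$. So $M_{t,x}$ has rank at most $K$, and every discarded singular value of $\hat M_{t,x}$ is at most $\sigma$.

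**Every node is close to the true span.** Consider a node $u$ in layer $t$, where $1\le t<T$. We can write $b_u=\hat M_{t,x_u}z$ with $\|z\|_2\le\sqrt D/\sigma$. Then $\|b_u-M_{t,x_u}z\|_2\le\sigma\sqrt D$. Hence there is a signed measure $\nu_u\in V_{t,x_u}$ with
$$\|\Phi_t\nu_u-b_u\|_\infty\le\xi. \tag{4}$$
Take $\nu_u=P$ at the root and $\nu_u=1$ in layer $T$. Then (4) holds there too.

**A typical history is close to a node.** For a history $h=x_{1:t}$ of positive probability, let $b(h)=\Phi_tP(\cdot\mid h)$. Fix $1\le t<T$, a state $x$, and a unit vector $z\perp\hat V_{t,x}$. Consider the signed measure
$$\mu(x_{1:t-1})=P(x_{1:t-1},x)\,\langle z,b(x_{1:t-1},x)\rangle.$$

The past and future are independent given the label and $X_t$. So $\mu$ is a combination of the $K$ laws of the past given the label and $X_t=x$, and these laws are Markov. The cylinder masses of $\mu$ are entries of $z^\top M_{t,x}$, so they are at most $2\sigma$ in absolute value. Lemma 2 gives $\|\mu\|_1\le2\sigma\Lambda$.

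Sum this over an orthonormal basis of $\hat V_{t,x}^\perp$ and over $x$. The expected Euclidean distance from $b(X_{1:t})$ to $\hat V_{t,X_t}$ is then at most $2\sigma\Lambda DS$. The projection of $b(X_{1:t})$ has norm at most $\sqrt D$, so it is within $\sigma$ of the net. Let $u_t$ be the node with state $X_t$ whose vector is nearest to $b(X_{1:t})$. We obtain
$$\mathbb E\|b(X_{1:t})-b_{u_t}\|_\infty\le\xi. \tag{5}$$
This also holds for $t=0$ and $t=T$.

### B.3 A cheap flow exists

The edge probabilities of the random path $u_0,\dots,u_T$ form a unit flow. The node $u_t$ is a function of $X_{1:t}$, and
$$b(X_{1:t})=\mathbb E\big[\mathrm{ext}_{X_{t+1}}b(X_{1:t+1})\mid X_{1:t}\big].$$
So the cost would be zero if the node vectors were replaced by the exact vectors $b(X_{1:t})$. By (5), each layer contributes at most $2\xi$. The optimal flow $\omega$ therefore has cost at most $2T\xi$.

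### B.4 Every cheap flow is accurate

For a node $u$ in layer $t<T$, define
$$\Delta_u=\sum_v\omega(u,v)\,(\nu_u-\delta_{x_v}\otimes\nu_v).$$
By (4), summing over all these nodes,
$$\sum_u\|\Phi_t\Delta_u\|_\infty\le\mathrm{cost}(\omega)+2T\xi\le4T\xi.$$

For each $x$, the slice of $\Delta_u$ at $X_{t+1}=x$ lies in $V_{t+1,x}$. Its cylinder masses of order $2K$ are entries of $\Phi_t\Delta_u$. Lemma 2 thus gives $\|\Delta_u\|_1\le S\Lambda\|\Phi_t\Delta_u\|_\infty$.

Let $v_0,\dots,v_T$ be the walk that defines $\hat P$, and put
$$G_t=\sum_{u\text{ in layer }t}\hat P(X_{1:t}\in\cdot\,,\ v_t=u)\otimes\nu_u.$$
Then $G_0=P$ and $G_T=\hat P$. The walk is Markov and uses the edge $(u,v)$ with probability $\omega(u,v)$. Hence, summing over the nodes of layer $t$ that carry flow,
$$G_t-G_{t+1}=\sum_u\hat P(X_{1:t}\in\cdot\mid v_t=u)\otimes\Delta_u.$$
It follows that
$$\|P-\hat P\|_1\le\sum_u\|\Delta_u\|_1\le4TS\Lambda\xi=\zeta.$$

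A grid gives nets with at most $(3\sqrt{KD}/\sigma)^K$ points. The linear program therefore has size $(ST/\zeta)^{O(K^2)}$. ∎

## C Proof of Theorem 2

### C.1 Part (a)

Reserve $\lfloor\epsilon N/4\rfloor$ trajectories for Algorithm 2, and leave them as singleton clusters. Apply Proposition 4 with failure probability $\epsilon/4$ and $\zeta=c'\epsilon/(CJ)$, where $c'$ is a small constant. Suppose it succeeds. The triangle inequality gives
$$\mathbb E\|p^\star(\cdot\mid W)-\hat p(\cdot\mid W)\|_1\le2\|P-\hat P\|_1.$$
By Proposition 1, $\varepsilon(\hat p)\le4\eta_L+2\zeta$. The remaining trajectories are independent of $\hat p$.

Let $\kappa_k(\cdot\mid x)$ be the law of the $L$ states that follow $x$ in chain $k$, so that $d_k\kappa_k=\Pi_k$. For a window $w$ with last state $x$, put
$$\phi_k(w)=\mathrm{TV}\big(\kappa(\cdot\mid w),\kappa_k(\cdot\mid x)\big).$$
Repeat the proof of (3), starting from a stationary window and using $d_k\le Cp_k$. This gives
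$$\sum_kf_k\,\mathbb E_{\Pi_k}\phi_k^2\le4CJ\varepsilon(\hat p).$$
Together with Proposition 2, this shows that, except with probability $O(CJ(\eta_L+\zeta))$, a trajectory has a clear label $k$ and satisfies
$$\mathbb E_{\Pi_k}\phi_k\le1/64,\qquad\mathrm{TV}(\nu^{\hat p}_W,\Pi_k)\le1/64.$$

Consider such a trajectory, and use $R=O(S+\log(1/\epsilon))$ rollouts. Apply Hoeffding's inequality to $\phi_k$ and to all $2^S$ sets of states. Except with probability $\epsilon/100$:

- the average of $\phi_k(w_i)$ is at most $3/64$;
- the empirical law of the last states of the $w_i$ is within $2/64$ of $d_k$ in total variation.

Then $\mathrm{TV}(q_n,\Pi_k)\le5/64<1/12$.

With $O(\log(N/\epsilon))$ draws per pair, all Monte Carlo distances are accurate to $1/30$, except with probability $\epsilon/100$. Apply Proposition 3 with the total variation metric. Adding the reserved trajectories and the failure probabilities gives $\mathbb E[\mathrm{err}]\le O(CJ\eta_L)+\epsilon$, provided $c'$ is small enough. The sample and time bounds follow from Proposition 4. ∎

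### C.2 Part (b)

Let $\gamma=\epsilon\alpha/(20T)$, and apply part (a) with accuracy $\gamma\delta/4$. If $c$ is small enough, then $\mathbb E[\mathrm{err}]\le\gamma\delta/2$. By Markov's and Hoeffding's inequalities, with probability at least $1-\delta$:

- $\mathrm{err}\le\gamma$;
- every empirical frequency of $(k,X_1,X_2)$ is within $\gamma$ of $e_k$.

Work on this event. Every label is matched, since it accounts for a fraction at least $\alpha-\gamma>\gamma$ of the data. Unmatched clusters contain at most $\gamma N$ trajectories, so they are discarded.

The cluster matched to $k$ has $|\hat e-e_k|\le2\gamma$ in every entry. Thresholding therefore recovers the support of $e_k$ exactly. The remaining entries and their row sums have relative error at most $\epsilon/(10T)$.

Let $a_k(x_{1:T})$ be the joint probability of label $k$ and path $x_{1:T}$. By coverage, every state that chain $k$ can reach has positive mass under $p_k$. So (1), evaluated at $e_k$, equals $a_k$.

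The expression (1) has fewer than $2T$ numerators and denominators in total. The logarithm of each nonzero one is accurate to $\epsilon/(9T)$. Hence the chosen label $\hat g$ satisfies, on every path,
$$a_{\hat g}\ge e^{-\epsilon/2}\max_ka_k\ge\frac{\max_ka_k}{1+\epsilon}. \tag{6}$$

Put $s=\sum_ka_k-\max_ka_k$. Its sum over all paths is $\eta_T$. If $\hat g$ is not a maximizer, then $a_{\hat g}\le s$, and (6) gives $\max_ka_k-a_{\hat g}\le\epsilon s$. In all cases, $\sum_{k\ne\hat g}a_k\le(1+\epsilon)s$. Sum over paths. ∎

### C.3 Part (c)

The hypothesis says that $(1-\eta_{T-1})^N\ge1-\delta$. Hence
$$\eta_T\le\eta_{T-1}\le2\delta/N.$$
The lower bound on $N$ now implies the condition of part (b). So (6) holds with probability at least $1-\delta$.

Under (6), a trajectory with label $k$ can be mislabeled only if $a_k\le(1+\epsilon)a_l$ for some $l\ne k$. This event does not depend on the estimates. On each path, fix a maximizing label. It contributes at most $(1+\epsilon)s$ to the probability of the event, and the other labels contribute at most $s$ together. The event thus has probability at most $3\eta_T$.

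A union bound gives a total failure probability of at most $\delta+3N\eta_T\le7\delta$. ∎

## D Proof of Theorem 3

Call a pair of distinct trajectories *misjudged* if they share a cluster but not a label, or a label but not a cluster. Every misjudged pair contains a mislabeled trajectory. Therefore
$$\mathbb E[\mathrm{err}]\ge\tfrac12\min_{n\ne n'}\Pr\big((n,n')\text{ is misjudged}\big). \tag{7}$$

### D.1 Rooms and corridors

Fix integers $n_0\ge T$, $M\ge1$ and $0\le\ell<T$, and a number $\theta\in[0,1/2]$. Put $\rho=1/n_0$. There are rooms $0,\dots,M$, with weights $w_0=1-\theta$ and $w_r=\theta/M$ for $r\ge1$.

An underlying chain moves as follows. At each step in a room, it draws a destination from $w$ with probability $\rho$. If it draws a different room, it passes through the $\ell$ cells of the corridor leading to that room and then enters the room. Otherwise it stays where it is.

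Its stationary law gives mass $w_r/Z$ to room $r$, and mass $\rho w_r(1-w_r)/Z$ to each cell of the corridor into $r$. Here $1\le Z\le1+\ell\rho\le2$.

Let $s_0=0$, and let $s_1,\dots,s_M$ be unknown bits. The labels $k\in\{0,1\}$ are equally likely. Under label $k$, we observe $(r,k\oplus s_r)$ when the chain is in room $r$. In a corridor we observe only the cell. The kernels ignore the current bit, and both chains start in stationarity. This defines a class of $2^M$ mixtures.

From any state, the chain is in room $0$ after $3n_0$ steps with probability at least $(1-e^{-1})\cdot\frac12\cdot4^{-3}$. Indeed, it suffices to finish the current corridor, make the first draw within $n_0$ further steps, draw room $0$, and make no later draw. Doeblin's argument gives $t_{mix}\le c_0n_0$ for a universal $c_0$.

### D.2 Unlinked rooms

Draw the bits $s_r$ uniformly at random. Call a room $r\ge1$ *unlinked* if no trajectory visits both it and another room. Suppose that, for each $r\ge1$, a single trajectory does so with probability at most $1/(2N)$.

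Fix $n\ne n'$. Let $E_r$ be the event that trajectory $n$ stays in room $0$, trajectory $n'$ stays in room $r$, and $r$ is unlinked. These events are disjoint. Since $(1-\rho)^T\ge1/4$,
$$\Pr(E_r)\ge\frac{w_0}{8}\cdot\frac{w_r}{8}\cdot\frac12\ge\frac{w_r}{256}.$$

On $E_r$, flip $s_r$ together with the labels of all trajectories that visit room $r$. This involution preserves the observed data and the joint probability. It changes whether $k_n=k_{n'}$. So, given $E_r$, any algorithm misjudges the pair with probability $1/2$. By (7),
$$\mathbb E[\mathrm{err}]\ge\theta/1024. \tag{8}$$

### D.3 Choosing the parameters

For part (a), take $n_0=\lfloor\tau/c_0\rfloor$. We use two instances.

**Long corridors.** Let $\ell=T-1$ and $M=1$. No trajectory can visit two rooms. A window reveals its label unless it lies entirely inside a corridor, and there are $B$ such positions in each corridor. Since $\sum_rw_r(1-w_r)\le2\theta$, we have $\eta_L\le B\rho\theta$. Take $\theta=\min\{1/2,\ \eta/(B\rho)\}$.

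**Many rooms.** Let $\ell=L-1$ and $M=\lfloor m\rfloor$. Every window contains a room, so $\eta_L=0$. A trajectory that links room $r$ contains a complete passage into or out of $r$. Such a passage occupies $L+1$ states, so it has $B$ possible positions. Each position has probability at most $2\rho w_r$. The hypothesis of Section D.2 therefore holds for $\theta=\min\{1/2,\ M/(4NB\rho)\}$.

Apply (8) to the instance with the larger $\theta$. This proves part (a).

For part (b), use long corridors with $n_0=T$ and $\theta=1/2$. Every full trajectory contains a room, so $\eta_T=0$. There are $2T+2$ states, and every nonzero $e_k(x,x')$ is $\Omega(1/T)$. Apply (8). ∎

## E Proof of Theorem 4

### E.1 The class

Let $\mathcal U$ be a set of size $100(NT)^2$. For $F:\mathcal U\to\{\pm1\}$, let the chain $P_F$ draw each state $(u,y)$ independently of the past. Here $u$ is uniform, and $y$ equals $F(u)$ with its sign flipped with probability $1/4$.

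Draw $F^\star$ and $2^b$ *decoys* $F_i$ independently and uniformly. For each of these functions $F$, the class contains the equal mixture of $P_F$ and $P_{-F}$. The data come from $F^\star$, and ties in a fit are broken in favor of decoys. A majority vote shows that $\eta_L\le e^{-L/8}$.

Up to an additive constant, the weighted log-likelihood of $P_F$ is a linear functional $a(F)=\sum_ua_uF(u)$. So a fit returns, with the appropriate sign, a function that maximizes $|a(F)|$.

With probability at least $0.99$, the sampled points $u_{n,t}$ are distinct. On this event, condition on the data, the noise flips and the algorithm's random coins. Let $y^0_{n,t}$ be the values before the flips. Under this conditioning, the labels $k_n\in\{\pm1\}$ are independent and uniform, and
$$F^\star(u_{n,t})=k_ny^0_{n,t}.$$
The other values of $F^\star$ are independent uniform signs. The probabilities in Sections E.2 and E.3 are conditional in this sense.

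### E.2 The true function rarely stands out

**Lemma 3.** *Let $U$ be a uniformly random sign function. For every linear functional $a$ and every $s$,*
$$\Pr(a(F^\star)>s)^T\le T\,\Pr(a(U)>s).$$

*Proof.* Partition $\mathcal U$ into $T$ parts. Part $t$ contains $u_{1,t},\dots,u_{N,t}$, and part $1$ also contains the unsampled points. The restriction of $F^\star$ to any one part is uniform.

Take independent copies $F^{(1)},\dots,F^{(T)}$ of $F^\star$. Let $U_i$ agree with $F^{(i+t)}$ on part $t$, with indices taken modulo $T$. Each $U_i$ is uniform, and
$$\sum_ia(U_i)=\sum_ia(F^{(i)}).$$
So if every $a(F^{(i)})$ exceeds $s$, then some $a(U_i)$ does. Apply a union bound. ∎

### E.3 Removing the true function

Let $Q\le2^{b/(4T)}/100$ bound the number of fits. Run the algorithm with fits that are taken over the decoys only. Let $a_j$ be its $j$th functional, and let $s_j=\max_i|a_j(F_i)|$. We claim that, with probability at least $0.99$ over the decoys,
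$$\Pr_U(a_j(U)>s_j)\le2^{-b/2}\qquad\text{for all }j\le Q. \tag{9}$$

Fix $j$, and fix the indices and signs of the first $j$ answers. There are at most $2^{(b+1)j}$ choices. For each choice, $a_j$ and $s_j$ are determined by the at most $j$ decoys it names.

Suppose these values violate (9). For the choice to be the actual one, each of the other decoys must satisfy $a_j(F_i)\le s_j$. There are at least $2^{b-1}$ of them, and they are independent. So this has probability at most $\exp(-2^{b/2-1})$. The claim follows because
$$Q\,2^{(b+1)Q}\exp(-2^{b/2-1})\le0.01$$
for $Q\le2^{b/8}$ and large $b$.

The run with decoys only is conditionally independent of $F^\star$ and of the labels. The real run differs from it only if $|a_j(F^\star)|>s_j$ for some $j$. The law of $F^\star$ is symmetric. Under (9), Lemma 3 therefore bounds the probability of a difference by
$$2Q\,(T2^{-b/2})^{1/T}\le3Q\,2^{-b/(2T)}\le0.03.$$

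The run with decoys only misjudges each pair with probability $1/2$. Removing the conditioning, the real run misjudges each pair with probability at least
$$0.5-0.01-0.01-0.03=0.45.$$
By (7), $\mathbb E[\mathrm{err}]\ge1/5$. ∎
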